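# DEPTH (AND TASK ORDER) IN COMPRESSION NETWORKS: A SHARP LOG-SQUARED LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep linear network whose layers only compress their own inputs is known to approximate the ridge resolvent of a fixed dataset. The same compression causes forgetting when the data change. We ask what such a network computes on a sequence of tasks, and how deep it must be for their order to stop mattering. On every stream, increasing the depth drives the network to the ridge resolvent of the *pooled* data, without replay or matrix inversion. At width $n\ge2$, depth $L$ and total compression $\tau\ge1$, the worst-case error and the worst-case effect of reordering the tasks are both $\Theta(\min\{1,\tau\log^2 n/L\})$. The asymptotic constant is $1/(16\pi^2)$. For commuting tasks, in contrast, the error is at most $8/L$ for all $n$ and $\tau$. Depth $\log^2 n$ is a threshold for one explicit whitened stream: far above it every direction is learned equally, and far below it some direction ends up not learned at all.

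## 1 INTRODUCTION

The Storage–Compression–Targets framework (Anonymous, 2027) splits a weight update into a Hebbian write and an erasure of the response to the current input, called compression. That work studies the erasure in two separate settings. A single layer on changing data forgets (its Thm. B.8). A deep stack on fixed data approximates ridge retrieval, with error at most $(5\tau^3/3+\tau^2/2)/L$ in our notation (its Thm. B.9).

These facts conflict once a deep stack meets changing data. Every layer computes a time-ordered product of noncommuting erasures, whereas a ridge resolvent depends only on a sum. Which behaviour does the stack inherit? The fixed-data proof cannot decide this, because it diagonalizes all layers in one basis.

Earlier results on task order mostly concern one linear layer. There, adversarial orders can cause nearly total forgetting (Evron et al., 2022), and good guarantees are known for cyclic or random orders (Swartworth et al., 2023; Evron et al., 2025; Schliserman & Koren, 2026). Recursive least squares avoids order effects by maintaining an inverse covariance, an idea used in continual learning (Zeng et al., 2019) and in delta-rule sequence models (Tumma et al., 2026). Stacked attention layers can precondition a fixed batch (von Oswald et al., 2023). Yet the causal stack of Ding et al. (2024) converges with depth to online gradient descent, which still depends on order.

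We answer the question for all streams, with matching upper and lower bounds. Our contributions are:

- An exact identity that separates each layer into a ridge step and a positive defect caused by the order of the data (Thm. 2.1).
- Convergence to the pooled ridge resolvent on every stream. On fixed data, our bound removes the earlier dependence on $\tau$ (Thm. 2.2).
- The worst-case effect of task order, up to absolute constants in all three parameters, and its exact asymptotic constant (Thm. 3.1).
- A stream on which a direction is entirely lost at every depth $o(\log^2 n)$ (Thm. 3.2).

Three tools are borrowed. The triangular representation of a layer is the continuous-time WY representation (Bischof & Van Loan, 1987; Yang et al., 2024). The logarithmic bound on triangular truncation is classical (Gohberg & Krein, 1970), and it gives logarithmic factors in upper bounds for cyclic solvers (Oswald & Zhou, 2015; Sun & Hong, 2015). Comparison with circulant operators in Hilbert–Schmidt norm is also standard (Gray, 2006). Here we carry that comparison through a nonlinear recursion in depth.

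## 2 DEEP COMPRESSION ON A STREAM

### 2.1 The Network

A *stream* is a bounded measurable family $C(t)$, $t\in[0,1]$, of real positive semidefinite $n\times n$ matrices. They are the second moments of the current input. The depth-$L$ compression network is

$$
\dot W_\ell=-\tfrac1L W_\ell C_{\ell-1},\qquad C_\ell=W_\ell C_{\ell-1}W_\ell^\top,\qquad C_0=C,\qquad W_\ell(0)=I. \tag{1}
$$

This is the flow of Anonymous (2027, Thm. B.9) with time-dependent input. Any other common learning rate or horizon is absorbed by rescaling $C$. Write

$$
A_\ell=W_\ell(1)\cdots W_1(1),\qquad \Sigma=\int_0^1C(t)\,dt,\qquad R=(I+\Sigma)^{-1}.
$$

Throughout, $\|\cdot\|$ is the operator norm and $\|\Sigma\|\le\tau$. We call $\tau$ the total compression.

The matrix $A_L$ is also the error of a local learner. Let $x_0=x$ and $x_\ell=W_\ell x_{\ell-1}$. Attach to each layer a head $Q_\ell$, trained from zero by the delta rule on the residual left by earlier heads:

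$$
r_0=y,\qquad r_\ell=r_{\ell-1}-Q_\ell x_{\ell-1},\qquad \dot Q_\ell=\tfrac1L\,\mathbb E[r_\ell x_{\ell-1}^\top].
$$

If $y=W^\star x$, substitution gives $Q_\ell=W^\star(I-W_\ell)$ and $r_\ell=W^\star x_\ell$. The final error on a query $v$ is therefore $W^\star A_Lv$. Joint ridge regression on the whole stream, with unit penalty, has error $W^\star Rv$. So $A_L-R$ measures the cost of seeing the data sequentially.

### 2.2 What One Layer Does

Factor $C(t)/L=h_0(t)h_0(t)^\top$ with $h_0(t)\in\mathbb R^{n\times d}$, and put $h_\ell(t)=W_\ell(t)h_{\ell-1}(t)$. Define $H_\ell:L^2([0,1];\mathbb R^d)\to\mathbb R^n$ by $H_\ell\varphi=\int h_\ell\varphi$, and set

$$
S_\ell=H_\ell H_\ell^*=\tfrac1L\int_0^1 C_\ell\,dt,\qquad K_\ell=H_\ell^*H_\ell .
$$

The Gram operator $K_\ell$ has kernel $h_\ell(s)^\top h_\ell(t)$. Its *triangular part* $U_\ell$ has kernel $\mathbf 1_{s<t}\,h_\ell(s)^\top h_\ell(t)$, so $U_\ell+U_\ell^*=K_\ell$.

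**Theorem 2.1 (Ridge step and order defect).** *Every $W_\ell(t)$ is a contraction, and*

$$
H_{\ell+1}=H_\ell(I+U_\ell)^{-1},\qquad W_{\ell+1}(1)=I-H_{\ell+1}H_\ell^*, \tag{2}
$$

$$
S_{\ell+1}=H_\ell\big(\underbrace{I+K_\ell}_{\text{ridge step}}+\underbrace{U_\ell^*U_\ell}_{\text{order defect}}\big)^{-1}H_\ell^*. \tag{3}
$$

*Consequently $\int_0^1C_L\,dt\preceq\Sigma(I+\Sigma)^{-1}$ for every stream, width and depth.*

Without the defect, (3) would read $S_{\ell+1}=S_\ell(I+S_\ell)^{-1}$, which does not involve order. The defect removes additional variance before the next layer sees it.

The last inequality concerns the learner's loss during training. With $\Sigma_t=\int_0^tC$, its right side equals $\int_0^1(I+\Sigma_t)^{-1}C(t)(I+\Sigma_t)^{-1}dt$. Hence, on realizable data, the learner's cumulative squared error never exceeds that of exact online ridge regression.

### 2.3 The Role of Depth

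Define

$$
\kappa_n=\frac12+\frac1\pi\sum_{j=1}^n\frac1{2j-1}=\frac{\log n}{2\pi}+O(1).
$$

**Theorem 2.2 (Depth pools the stream).**

*(a) For every stream,*

$$
\|A_L-R\|\le\Big(1+\frac\tau L\Big)\,\frac{\kappa_n^2\tau/4+2\kappa_n\sqrt\tau}{L}.
$$

*(b) The mean singular value of $A_L-R$ is at most $(1+\tau/L)\,\tau/L$.*

*(c) If the matrices $C(t)$ commute with one another, then $\|A_L-R\|\le 8/L$.*

Proofs are in Apps. A and B. Parts (b) and (c) show that a dependence on width can arise only in a small fraction of directions, and only from noncommuting tasks.

## 3 FORGETTING IN DEEP COMPRESSION

A *task sequence* is a stream that is constant on each of finitely many intervals of equal length. A *reordering* permutes these intervals. Let

$$
\mathrm{Err}(n,L,\tau)=\sup\|A_L-R\|,\qquad \mathrm{Ord}(n,L,\tau)=\sup\|A_L-A_L'\|.
$$

The first supremum is over streams. The second is over pairs of orderings of one task sequence. Both are subject to $\|\Sigma\|\le\tau$.

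**Theorem 3.1 (The log-squared law).** *For all $n\ge2$, $L\ge1$ and $\tau\ge1$, with absolute implied constants,*

$$
\mathrm{Err}(n,L,\tau)\asymp\mathrm{Ord}(n,L,\tau)\asymp\min\Big\{1,\frac{\tau\log^2n}{L}\Big\}.
$$

*If $n\to\infty$, $\tau\to\infty$ and $\tau\log^2 n/L\to0$, then both quantities equal*

$$
(1+o(1))\,\frac{\tau\log^2n}{16\pi^2L}.
$$

For small $\varepsilon$, depth $\Theta(\tau\log^2n/\varepsilon)$ is thus necessary and sufficient for all orderings to agree within $\varepsilon$. In the asymptotic regime, the proof also shows that the leading term of $A_L-R$ is positive semidefinite. To leading order, a bad ordering can only make the network compress less than joint training does.

At smaller depths the loss can be complete. Let $n=2N+1$ and consider Fourier features of a scalar input presented in sorted order:

$$
C(t)=\tau\,x(t)x(t)^\top,\qquad x(t)=\big(1,\ (\sqrt2\cos2\pi jt,\ \sqrt2\sin2\pi jt)_{j=1}^N\big). \tag{4}
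$$

The pooled data are white, $\Sigma=\tau I$, so joint training treats all directions alike.

**Theorem 3.2 (Threshold for losing a direction).** *Fix $\tau>0$, and let $n\to\infty$ in (4), with $L=L(n)$.*

*(a) If $L/\log^2n\to\infty$, then $\|A_L-(1+\tau)^{-1}I\|\to0$.*

*(b) If $L/\log^2n\to0$, there are coordinate unit vectors $v=v(n)$ with $\|A_Lv-v\|\to0$.*

In case (b), the learner's final error on $v$ is asymptotically its error before training, however large $\tau$ is. By Thm. 2.1, its cumulative training loss is nevertheless no larger than that of online ridge regression.

The proof exhibits the mechanism. On some directions, $U_\ell$ has size of order $\tau\log n/L$. By (3), each early layer removes an extra fraction of their variance, roughly the square of this quantity. When $L\ll\log^2n$, these fractions add up to more than a constant. The later layers then receive almost no signal along those directions, and so they do not compress them. Full proofs are in Apps. C and D.

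## 4 DISCUSSION

Depth turns order-dependent erasure into joint ridge regression, and Thm. 3.1 determines how much depth this takes. On fixed data, neither width nor total compression affects the worst-case rate. On changing data, both do. The result describes what a local rule achieves. Recursive least squares remains the cheaper way to compute $R$.

Our analysis covers linear layers in continuous time, with identity initialization and a common learning rate. The number of tasks is unrestricted. The constant $1/(16\pi^2)$ is small, so the width effect is mild at practical sizes. We have not determined the limiting error in the window $L\asymp\tau\log^2n$ beyond constant factors.

**AI use and reproducibility statement.** This paper was written by an AI model. It contains no experiments, and all proofs appear below.

## A PROOFS ON A SINGLE LAYER

**Notation.** The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Matrix and operator $O(\cdot)$ terms are in operator norm, with absolute constants unless subscripted. Weights without a time argument are evaluated at $t=1$. We use

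$$
\kappa=\kappa_n,\qquad \sigma=\frac\tau L,\qquad \sigma_\ell=\frac{\sigma}{1+\ell\sigma},\qquad \theta=\kappa^2\sigma,\qquad u_\ell=\|U_\ell\|,
$$

$$
\phi(S)=S(I+S)^{-1},\qquad \bar S_\ell=S_0(I+\ell S_0)^{-1},\qquad V_\ell=(I+U_\ell)^{-1},\qquad T_\ell=V_0\cdots V_{\ell-1}.
$$

Comparison with integrals gives

$$
\sum_{\ell\ge0}\sigma_\ell^2\le(1+\sigma)\sigma,\qquad \sum_{\ell\ge0}\sigma_\ell^{3/2}\le2(1+\sigma)\sqrt\sigma. \tag{5}
$$

### A.1 Proof of Theorem 2.1

Given the earlier layers, each equation in (1) is linear, so the solution exists and is unique. Since $\frac d{dt}(W_\ell W_\ell^\top)=-2C_\ell/L\preceq0$, every layer is a contraction.

Integrating (1) gives $W_{\ell+1}(t)=I-\int_0^th_{\ell+1}h_\ell^\top$. At $t=1$ this is the second identity in (2). Multiplying by $h_\ell(t)$ gives

$$
h_{\ell+1}(t)+\int_0^th_{\ell+1}(s)\,h_\ell(s)^\top h_\ell(t)\,ds=h_\ell(t),
$$

that is, $H_{\ell+1}(I+U_\ell)=H_\ell$. The symmetric part of $I+U_\ell$ is $I+K_\ell/2\succeq I$. Hence $V_\ell$ exists, $\|V_\ell\|\le1$, and $H_\ell=H_0T_\ell$. Identity (3) follows from $(I+U_\ell)^*(I+U_\ell)=I+K_\ell+U_\ell^*U_\ell$.

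We have $H_\ell(I+K_\ell)^{-1}H_\ell^*=\phi(S_\ell)$ and $0\preceq U_\ell^*U_\ell\preceq u_\ell^2(I+K_\ell)$. Therefore

$$
(1+u_\ell^2)^{-1}\phi(S_\ell)\preceq S_{\ell+1}\preceq\phi(S_\ell). \tag{6}
$$

The map $\phi(S)=I-(I+S)^{-1}$ is operator monotone and sends $\bar S_\ell$ to $\bar S_{\ell+1}$. It also satisfies $\phi(cS)\succeq c\,\phi(S)$ for $0\le c\le1$. By induction,

$$
\exp\Big(-\sum_{j<\ell}u_j^2\Big)\bar S_\ell\preceq S_\ell\preceq\bar S_\ell\preceq\sigma_\ell I. \tag{7}
$$

In particular $\int C_L=LS_L\preceq\Sigma(I+\Sigma)^{-1}$. □

### A.2 The Size of the Triangular Part

The next lemma is classical (Gohberg & Krein, 1970). We include a proof because its constant matters.

**Lemma A.1.** $u_\ell\le\kappa\|K_\ell\|\le\kappa\sigma_\ell$.

*Proof.* Drop the index and complexify. Then $U=K/2+iJ$, where $J$ is self-adjoint with kernel $\operatorname{sgn}(t-s)K(s,t)/(2i)$. Write $K(s,t)=\sum_a\mu_a\psi_a(s)\psi_a(t)^\top$, with at most $n$ real orthonormal functions $\psi_a$ and $0\le\mu_a\le\|K\|$. For a unit vector $\varphi$,

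$$
\langle\varphi,J\varphi\rangle=\sum_a\mu_a\langle\psi_a,\Gamma\psi_a\rangle,\qquad \Gamma(s,t)=\frac{\operatorname{sgn}(t-s)}{2i}\,\overline{\varphi(s)}\,\varphi(t)^\top .
$$

Let $\rho(t)=\int_0^t|\varphi|^2$. The map $F\chi=(\chi\circ\rho)\,\overline\varphi$ is an isometry from scalar $L^2[0,1]$. Moreover $\Gamma=F\Gamma_0F^*$, where $\Gamma_0$ has kernel $\operatorname{sgn}(t-s)/(2i)$.

Direct integration shows that the orthonormal basis $\{e^{i\pi rt}:r\text{ odd}\}$ diagonalizes $\Gamma_0$, with eigenvalues $1/(\pi r)$. Apply Ky Fan's maximum principle separately to the positive and negative terms of the sum. This gives

$$
|\langle\varphi,J\varphi\rangle|\le\|K\|\sum_{j=1}^n\frac1{\pi(2j-1)}.
$$

Adding $\|K\|/2$ proves the first inequality. The second follows from $\|K_\ell\|=\|S_\ell\|$ and (7). □

## B DEPTH AS POOLING

### B.1 An Exact Error Decomposition

Let $R_\ell=(I+(L-\ell)S_\ell)^{-1}A_\ell$, so that $R_0=R$ and $R_L=A_L$. In a term with index $\ell$, we write $k=L-\ell-1$. We have

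$$
I+(k+1)S_\ell=(I+S_\ell)(I+k\phi(S_\ell)).
$$

By (2) and $K_\ell=U_\ell+U_\ell^*$, we also have $W_{\ell+1}(I+S_\ell)=I-H_{\ell+1}U_\ell^*H_\ell^*$. Summing $R_{\ell+1}-R_\ell$ therefore gives

$$
A_L-R=\sum_{\ell<L}(D_\ell-E_\ell)(I+S_\ell)^{-1}A_\ell, \tag{8}
$$

where

$$
D_\ell=(I+kS_{\ell+1})^{-1}-(I+k\phi(S_\ell))^{-1},\qquad E_\ell=(I+kS_{\ell+1})^{-1}H_{\ell+1}U_\ell^*H_\ell^* .
$$

The factors $(I+S_\ell)^{-1}A_\ell$ are contractions. Two applications of the resolvent identity, together with (3), give

$$
D_\ell=\Big[\sqrt k\,(I+kS_{\ell+1})^{-1}H_\ell(I+K_\ell+U_\ell^*U_\ell)^{-1}\Big]\,U_\ell^*U_\ell\,\Big[\sqrt k\,(I+K_\ell)^{-1}H_\ell^*(I+k\phi(S_\ell))^{-1}\Big]. \tag{9}
$$

### B.2 Proof of Theorem 2.2

(a) For $a\ge1$ and $x\ge0$, we have $\frac1{1+x/a}-\frac1{1+x}\le\frac{(a-1)x}{(1+x)^2}$. With (6), this yields

$$
0\preceq D_\ell\preceq u_\ell^2\min\{1/4,\tau\}\,I. \tag{10}
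$$

Every eigenvalue $x$ of $S_{\ell+1}$ is at most $1/(\ell+1)$, so $x/(1+kx)^2\le x/(1+kx)\le1/L$. Hence

$$
\|E_\ell\|\le u_\ell\sqrt{\sigma_\ell}\,\min\{L^{-1/2},\sqrt{\sigma_\ell}\}. \tag{11}
$$

Insert (10) and the first bound in (11) into (8). Lemma A.1 and (5) then give (a).

(b) Each bracket in (9) has norm at most $\sup_{x\ge0}\sqrt x/(1+x)=1/2$. For the first, use $H_\ell(I+K_\ell+U_\ell^*U_\ell)^{-2}H_\ell^*\preceq S_{\ell+1}$. For the second, use $H_\ell(I+K_\ell)^{-2}H_\ell^*\preceq\phi(S_\ell)$.

Also $\|U_\ell\|_2^2=\|K_\ell\|_2^2/2\le n\sigma_\ell^2/2$. Thus

$$
\|D_\ell\|_1\le n\sigma_\ell^2/8,\qquad \|E_\ell\|_1\le\|H_{\ell+1}\|_2\|U_\ell\|_2\|H_\ell\|\le n\sigma_\ell^2/\sqrt2 .
$$

Summing with (5) proves (b).

(c) In a common eigenbasis the flow stays diagonal. We may therefore take $n=1$ and $\tau=\Sigma$. Then $W_{\ell+1}=e^{-S_\ell}$, and

$$
\frac{R_{\ell+1}}{R_\ell}=\frac{1+k\phi(S_\ell)}{1+kS_{\ell+1}}\cdot(1+S_\ell)e^{-S_\ell}.
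$$

The first factor lies in $[1,1+\sigma_\ell^2]$, by (6) and $\kappa_1<1$. The second lies in $[e^{-\sigma_\ell^2/2},1]$.

If $\sigma\le1$, it follows that $|\log(A_L/R)|\le2\sigma$. Hence $|A_L-R|\le(e^2-1)\sigma/(1+L\sigma)\le8/L$.

If $\sigma>1$, replace the stream by zero after its integral reaches $L$. This can only increase $A_L$ and $R$. By the case $\sigma=1$, both lie in $(0,e^2/(1+L)]$, so their difference is at most $8/L$. □

### B.3 The Leading Term

Let $G_\ell=I+k\bar S_\ell$ and $Z_\ell=\sqrt k\,H_\ell^*G_\ell^{-1}$. By (7), $\|Z_\ell\|\le1/2$.

**Lemma B.1.** *Suppose $\theta\le1$, and put $\delta=\theta+1/(\kappa\sqrt\tau)$. Then*

$$
A_L-R=\sum_{\ell<L}Z_\ell^*U_\ell^*U_\ell Z_\ell\,(I+\ell S_0)^{-1}+O(\theta\delta). \tag{12}
$$

*In particular, if $v$ is a unit vector with $\Sigma v=v$, then*

$$
\|A_L-R\|\ge\frac14\sum_{\ell<L}(L-\ell-1)\,\|U_\ell H_\ell^*v\|^2-O(\theta\delta). \tag{13}
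$$

*Proof.* Since $\kappa^2>1/2$, we have $\sigma\le2\theta$ and $\sum_\ell u_\ell^2\le3\theta$.

Let $Y$ be $S_{\ell+1}$ or $\phi(S_\ell)$. By (6), (7) and $\bar S_{\ell+1}\succeq\bar S_\ell/(1+\sigma)$, we have $e^{-O(\theta)}\bar S_\ell\preceq Y\preceq\bar S_\ell$. Therefore

$$
(I+kY)^{-1}=G_\ell^{-1/2}(I+O(\theta))\,G_\ell^{-1/2}.
$$

As $\|\sqrt kH_\ell^*G_\ell^{-1/2}\|\le1$, this gives $\sqrt kH_\ell^*(I+kY)^{-1}=Z_\ell+O(\theta)$. The two resolvents involving $K_\ell$ in (9) are $I+O(\theta)$. Hence

$$
D_\ell=Z_\ell^*U_\ell^*U_\ell Z_\ell+O(\theta u_\ell^2).
$$

The first $\ell$ layers form the depth-$\ell$ network of the stream $\ell C/L$, with the same $\sigma$. Apply (8) to that network, using (10) and the second bound in (11). This gives $A_\ell=(I+\ell S_0)^{-1}+O(\theta)$. The same estimate holds for $(I+S_\ell)^{-1}A_\ell$.

Finally, the first bound in (11) gives $\sum_\ell\|E_\ell\|=O(\theta/(\kappa\sqrt\tau))$. Substituting these estimates into (8) proves (12).

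If $\Sigma v=v$, then $G_\ell v=\frac{2L-1}{L+\ell}v$. The quadratic form of the $\ell$-th summand of (12) at $v$ is

$$
k\,\frac{L(L+\ell)}{(2L-1)^2}\,\|U_\ell H_\ell^*v\|^2\ge\frac k4\|U_\ell H_\ell^*v\|^2 .
$$

This proves (13). □

## C SWEEPS

Let $N\ge2$ and $n=2N+1$. Let $f_0:\mathbb Z\to[0,\sigma]$ be even, nonincreasing in $|j|$, and positive exactly for $|j|\le N$. The *sweep with spectrum $f_0$* is the stream with $d=1$ and

$$
h_0(t)=\Big(\sqrt{f_0(0)},\ \big(\sqrt{2f_0(j)}\cos2\pi jt,\ \sqrt{2f_0(j)}\sin2\pi jt\big)_{j=1}^N\Big).
$$

Let $v_j$ be the coordinate vector of the $j$-th cosine, and let $c_j(t)=\sqrt2\cos2\pi jt$. The $c_j$ are orthonormal, and

$$
\Sigma v_j=Lf_0(j)\,v_j,\qquad H_\ell^*v_j=\sqrt{f_0(j)}\,T_\ell^*c_j,\qquad K_0(s,t)=\sum_jf_0(j)e^{2\pi ij(s-t)} .
$$

### C.1 A Periodic Model

The true recursion is $K_{\ell+1}=V_\ell^*K_\ell V_\ell$. We replace its mask $\mathbf 1_{s<t}$ by the fractional part $\{s-t\}$. Starting from $\hat K_0=K_0$, define

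$$
\hat U_\ell(s,t)=\{s-t\}\hat K_\ell(s,t),\quad \hat V_\ell=(I+\hat U_\ell)^{-1},\quad \hat K_{\ell+1}=\hat V_\ell^*\hat K_\ell\hat V_\ell,\quad \hat T_\ell=\hat V_0\cdots\hat V_{\ell-1}.
$$

All of these are real operators that are diagonal in the Fourier basis. The Fourier coefficients of the fractional part are $1/2$ at $0$ and $i/(2\pi r)$ at $r\ne0$. So if $\hat K_\ell$ has multiplier $f_\ell$, then $\hat U_\ell$ has multiplier $z_\ell=f_\ell/2+ig_\ell$, and

$$
g_\ell(j)=\frac1{2\pi}\sum_{r\ne j}\frac{f_\ell(r)}{j-r},\qquad f_{\ell+1}=\frac{f_\ell}{1+f_\ell+|z_\ell|^2}. \tag{14}
$$

In particular $\|\hat V_\ell\|\le1$, $0\le f_{\ell+1}\le f_\ell\le\sigma$, and $|z_\ell|=O(\sigma\log N)$. Since $z_\ell(-j)=\overline{z_\ell(j)}$, for $1\le j\le N$ we have

$$
\|\hat T_\ell^*c_j\|^2=\frac{f_\ell(j)}{f_0(j)},\qquad \|\hat U_\ell\hat T_\ell^*c_j\|^2=|z_\ell(j)|^2\,\frac{f_\ell(j)}{f_0(j)}. \tag{15}
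$$

**Lemma C.1 (Comparison).** *For fixed $B>0$ and $\ell\le B/\sigma$,*

$$
\|U_\ell-\hat U_\ell\|_2=O_B(\sigma\sqrt{\log N}),\qquad \|T_\ell-\hat T_\ell\|_2=O_B(\sqrt{\log N}).
$$

*Proof.* Let $X$ be multiplication by $t$, and put $\partial Y=YX-XY$. The map $\partial$ obeys the product rule and multiplies kernels by $t-s$. Set

$$
a_\ell=\|\partial\hat K_\ell\|_2,\qquad e_\ell=\|K_\ell-\hat K_\ell\|_2.
$$

Multiplying a kernel by a function bounded by one does not increase its Hilbert–Schmidt norm. Since $\mathbf 1_{s<t}-\{s-t\}=t-s$ almost everywhere,

$$
\|V_\ell-\hat V_\ell\|_2\le\|U_\ell-\hat U_\ell\|_2\le e_\ell+a_\ell .
$$

Likewise, $\partial\hat V_\ell=-\hat V_\ell(\partial\hat U_\ell)\hat V_\ell$ has Hilbert–Schmidt norm at most $a_\ell$. Both $K_\ell$ and $\hat K_\ell$ have operator norm at most $\sigma$. The two recursions therefore give

$$
a_{\ell+1}\le(1+2\sigma)a_\ell,\qquad e_{\ell+1}\le e_\ell+2\sigma(e_\ell+a_\ell).
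$$

As $e_0=0$, we obtain $e_\ell+a_\ell\le e^{4\ell\sigma}a_0$.

The kernel $K_0$ is a nonnegative combination of Dirichlet kernels of order at most $N$, with total weight at most $\sigma$. Using $\sin\pi w\ge2w(1-w)$ on $[0,1]$,

$$
a_0^2\le2\sigma^2\int_0^1(1-w)\,w^2\min\Big\{2N+1,\frac1{2w(1-w)}\Big\}^2dw=O(\sigma^2\log N).
$$

This proves the first estimate. The second follows from $\|T_\ell-\hat T_\ell\|_2\le\sum_{j<\ell}\|V_j-\hat V_j\|_2$. □

The second bound is not small by itself. It becomes small when shared among $M=\lceil\log^2N\rceil$ orthonormal vectors. From now on, $M$ has this value and $\mathcal J=\{N-M+1,\dots,N\}$.

### C.2 A Sweep That Attains the Bound

**Lemma C.2.** *Fix $B\ge1$. As $n\to\infty$ and $\theta\to0$, uniformly in $\tau\ge B$,*

$$
\frac{\mathrm{Err}(n,L,\tau)}{\theta}\ge\frac14\int_0^B\frac{\tau-w}{\tau+w}\,\frac{dw}{(1+w)^2}-o(1).
$$

*Proof.* Padding with a zero coordinate reduces the claim to $n=2N+1$. Take $f_0(j)=\sigma$ for $|j|\le N-M$, and $f_0(j)=1/L$ for $|j|\in\mathcal J$. Then $\|\Sigma\|=\tau$, and $\Sigma v_j=v_j$ for $j\in\mathcal J$.

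Consider layers $\ell<B/\sigma$. They satisfy $\ell<L$ and $\sigma_\ell\ge\sigma/(1+B)$. The sum of $|z_\ell|^2$ over these layers is $O(B\theta)=o(1)$. Applying the induction behind (7) to the scalar recursion (14) gives, uniformly in the frequency,

$$
f_\ell=(1-o(1))\,\frac{f_0}{1+\ell f_0}.
$$

Fix $j\in\mathcal J$. In the sum defining $g_\ell(j)$, the frequencies $0\le r\le N-M$ supply every denominator from $M$ to $N-M$. Only the frequencies $j<r\le N$ contribute negatively. Hence

$$
2\pi g_\ell(j)\ge(1-o(1))\,\sigma_\ell\sum_{r=M}^{N-M}\frac1r-\sigma(1+\log M)=(1-o(1))\,\sigma_\ell\log N .
$$

By (15), $\|\hat U_\ell\hat T_\ell^*c_j\|\ge(1-o(1))\,\kappa\sigma_\ell\,(1+\ell/L)^{-1/2}$.

Lemmas A.1 and C.1 give

$$
\|U_\ell T_\ell^*-\hat U_\ell\hat T_\ell^*\|_2\le u_\ell\|T_\ell-\hat T_\ell\|_2+\|U_\ell-\hat U_\ell\|_2=O_B(\kappa\sigma\sqrt{\log N}).
$$

The root mean square of this difference on the $M$ vectors $c_j$, $j\in\mathcal J$, is therefore $o(\kappa\sigma_\ell)$. Consequently

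$$
\frac1M\sum_{j\in\mathcal J}\|U_\ell H_\ell^*v_j\|^2\ge(1-o(1))\,\frac{\kappa^2\sigma_\ell^2}{L+\ell}.
$$

Average (13) over $j\in\mathcal J$ and discard the remaining layers, whose terms are nonnegative. Since $\delta\to0$,

$$
\mathrm{Err}\ge\frac{\kappa^2}4\sum_{\ell<B/\sigma}\frac{L-\ell-1}{L+\ell}\,\sigma_\ell^2-o(\theta).
$$

After division by $\theta$, this is a Riemann sum in $w=\ell\sigma$ with mesh $\sigma\to0$. The integrand is Lipschitz on $[0,B]$ uniformly in $\tau$, so the claim follows. □

## D FORGETTING: PROOFS

### D.1 From Streams to Reorderings

**Lemma D.1.** $\mathrm{Err}-8/L\le\mathrm{Ord}\le2\,\mathrm{Err}$.

*Proof.* Reordering preserves $R$, which gives the upper bound.

The right side of (1) is polynomial in the weights and linear in $C$, and the weights remain contractions. Suppose uniformly bounded streams converge weakly in $L^2$. By Arzelà–Ascoli, every subsequence of their trajectories has a uniformly convergent subsequence. Its limit solves the integral equation for the limiting stream. By uniqueness, $A_L$ converges to its value on that stream.

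Averaging a stream over $m$ equal intervals gives task sequences with the same $\Sigma$ that converge weakly to it. Thus $\mathrm{Err}$ is already the supremum over task sequences.

Given a task sequence, split each task into $p$ identical shorter tasks, and reorder them as $p$ passes through the original list. As $p\to\infty$, these reorderings converge weakly to the constant stream $\Sigma$. The network of that stream is within $8/L$ of $R$ by Thm. 2.2(c). The triangle inequality completes the proof. □

### D.2 Two Tasks in the Plane

**Lemma D.2.** *There are absolute constants $c,\tau_1>0$ such that:*

*(a) $\mathrm{Ord}(2,L,1)\ge c/L$ for all $L$.*

*(b) $\mathrm{Err}(2,L,\tau)\ge c\tau/L$ whenever $\tau_1\le\tau\le cL$.*

*Proof.* Since $\kappa_2<1$, we have $\|V_\ell-I\|\le u_\ell\le\sigma$. Also $K_\ell=T_\ell^*K_0T_\ell$ and $\|K_0\|_2\le\sqrt2\sigma$. Hence

$$
\|T_\ell-I\|\le\ell\sigma,\qquad \|U_\ell-U_0\|\le\|K_\ell-K_0\|_2\le3\ell\sigma^2. \tag{16}
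$$

(a) Let $\tau\le1$. By (2), $\|W_\ell-I\|\le\sigma$, so $A_\ell=I+O(\tau)$. By (10), $D_\ell=O(\tau\sigma^2)$. By (16), $E_\ell=H_0U_0^*H_0^*+O(\tau\sigma^2)$. Equation (8) becomes

$$
A_L-R=-\frac1L\iint_{s<t}C(t)C(s)\,ds\,dt+O(\tau^3/L).
$$

Take two tasks $\tau\Pi_1$ and $\tau\Pi_2$, where $\Pi_1,\Pi_2$ project onto lines at angle $\pi/4$. Swapping them changes the double integral by $\frac{\tau^2}4(\Pi_1\Pi_2-\Pi_2\Pi_1)$, which has norm $\tau^2/8$. Choosing $\tau$ to be a small absolute constant proves (a).

(b) Let $b=1$ on $[0,\frac12)$ and $b=-1$ on $[\frac12,1]$. Take $h_0(t)=(\sqrt\sigma,\ b(t)/\sqrt L)^\top$ and $v=(0,1)^\top$. Then $\Sigma=\operatorname{diag}(\tau,1)$ and $H_\ell^*v=T_\ell^*b/\sqrt L$. Moreover,

$$
(U_0b)(s)=-\sigma\min\{s,1-s\}+b(s)(1-s)/L .
$$

For $\tau\ge30$, this gives $\|U_0b\|\ge\sigma(12^{-1/2}-\tau^{-1})\ge\sigma/4$. By (16),

$$
\|U_\ell T_\ell^*b\|\ge\sigma/4-4\ell\sigma^2\ge\sigma/8\qquad\text{for }0\le\ell\le1/(32\sigma).
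$$

There are at least $1/(32\sigma)$ such layers. When $30\le\tau\le L$, each has $L-\ell-1\ge L/2$. So (13) gives

$$
\|A_L-R\|\ge\sigma\big(2^{-14}-O(\sigma+\tau^{-1/2})\big),
$$

which proves (b). □

### D.3 Proof of Theorem 3.1

For $n\ge2$ we have $\theta\asymp\tau\log^2n/L$. Both $\mathrm{Err}$ and $\mathrm{Ord}$ are nondecreasing in $\tau$. They are also nondecreasing in $n$, by padding with zeros.

*Upper bound.* Thm. 2.2(a) gives $\mathrm{Err}=O(\theta)$ when $\theta\le1$. In all cases $\mathrm{Err}\le2$.

*Lower bound for small $\theta$.* With $B=1$, the integral in Lemma C.2 is at least $\int_0^1(1-w)(1+w)^{-3}dw=1/4$. Hence $\mathrm{Err}\ge\theta/17$ when $n\ge n_1$ and $\theta$ is small enough, where $n_1$ is an absolute constant.

For $2\le n<n_1$ we have $\theta\asymp\tau/L$. If $\tau\ge\tau_1$, use Lemma D.2(b). Otherwise use $\mathrm{Err}\ge\mathrm{Ord}/2\ge c/(2L)$. Thus there are absolute constants $c',\theta_0>0$ with $\mathrm{Err}\ge c'\theta$ whenever $\theta\le\theta_0$.

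*Lower bound for $\theta>\theta_0$.* If $\kappa_2^2/L>\theta_0$, then $L$ is bounded and $\mathrm{Err}\ge c/(2L)$ suffices. Otherwise, decrease $\tau$ continuously to $1$, and then decrease $n$ one step at a time to $2$. Each step changes $\kappa_n^2$ by a factor less than $2$. At some point, therefore, $\theta\in[\theta_0/2,\theta_0]$. Monotonicity gives $\mathrm{Err}\ge c'\theta_0/2$.

*Reorderings.* Lemmas D.1 and D.2(a) give $\mathrm{Ord}/2\le\mathrm{Err}\le(1+8/c)\,\mathrm{Ord}$. This completes the first claim.

*The constant.* In the stated limit, $\theta/4\sim\tau\log^2n/(16\pi^2L)$. Thm. 2.2(a) gives $\mathrm{Err}\le(1+o(1))\theta/4$. Lemma C.2 gives $\liminf\mathrm{Err}/\theta\ge B/(4(1+B))$ for every $B\ge1$. Hence $\mathrm{Err}\sim\theta/4$. Since $1/L=o(\theta)$, Lemma D.1 gives $\mathrm{Ord}\ge(1-o(1))\theta/4$.

For the matching upper bound on $\mathrm{Ord}$, we remove the factors $(I+\ell S_0)^{-1}=I-\ell\bar S_\ell$ from (12). For $1\le\ell\le L/\sqrt\tau$, (7) gives

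$$
\|Z_\ell\,\ell\bar S_\ell\|\le\sup_{0\le x\le1/\ell}\frac{\sqrt{kx}}{1+kx}\,\ell x\le\sqrt{\ell/k}=O(\tau^{-1/4}).
$$

The layers $\ell>L/\sqrt\tau$ satisfy $\sum u_\ell^2\le\kappa^2\sum\ell^{-2}=O(\theta/\sqrt\tau)$. Therefore, uniformly over streams,

$$
A_L-R=P+o(\theta),\qquad P=\sum_{\ell<L} Z_\ell^*U_\ell^*U_\ell Z_\ell,\qquad 0\preceq P\preceq\tfrac14(1+\sigma)\theta\, I .
$$

Two matrices in this order interval differ by at most $(1+\sigma)\theta/4$ in norm. Thus $\mathrm{Ord}\le(1+o(1))\theta/4$. □

### D.4 Proof of Theorem 3.2

Part (a) follows from Thm. 2.2(a).

For (b), the stream (4) is the sweep with $f_0(j)=\sigma$ for $|j|\le N$. Fix $\varepsilon\in(0,1)$ and let $p=\lceil\varepsilon L\rceil$. Call a frequency $j\in\{1,\dots,N\}$ *damped* if $f_p(j)\le\varepsilon^2\sigma$.

We claim that at least $M$ frequencies are damped when $N$ is large. Suppose not. Since $f_\ell$ decreases in $\ell$, every undamped frequency has $f_\ell>\varepsilon^2\sigma$ for all $\ell\le p$. In (14), the damped frequencies can at worst occupy the $M-1$ smallest positive denominators. So for $j\in\mathcal J$, $\ell<p$ and large $N$,

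$$
2\pi g_\ell(j)\ge\varepsilon^2\sigma\sum_{r=M}^{N-M}\frac1r-\sigma(1+\log M)\ge\tfrac12\varepsilon^2\sigma\log N .
$$

The recursion (14) then gives

$$
\frac{\sigma}{f_p(j)}\ge\prod_{\ell<p}\big(1+g_\ell(j)^2\big)\ge\frac{\varepsilon^5\tau^2}{16\pi^2}\cdot\frac{\log^2N}{L}\longrightarrow\infty .
$$

All $M$ frequencies in $\mathcal J$ are then damped, a contradiction. This proves the claim.

Apply Lemma C.1 with $B=\tau$. Among the damped frequencies, some $j$ satisfies

$$
\|(T_p-\hat T_p)^*c_j\|=O_\tau\big(\sqrt{\log N/M}\big)=o(1).
$$

By (15), $\|T_p^*c_j\|\le\varepsilon+o(1)$. The norms $\|T_\ell^*c_j\|$ are at most one and nonincreasing in $\ell$, because $T_{\ell+1}^*=V_\ell^*T_\ell^*$.

By (2), $W_\ell^\top-I=-H_{\ell-1}H_\ell^*$. Telescoping the product of contractions $A_L^\top$, and splitting the sum at $\ell=p$, gives

$$
\|A_L^\top v_j-v_j\|\le\sum_{\ell=1}^L\|(W_\ell^\top-I)v_j\|\le\sigma\sum_{\ell=1}^L\|T_\ell^*c_j\|\le\tau\,(2\varepsilon+o(1)).
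$$

Since $A_L$ is a contraction,

$$
\|A_Lv_j-v_j\|^2\le2-2\langle A_L^\top v_j,v_j\rangle\le2\|A_L^\top v_j-v_j\| .
$$

Hence $\limsup_{n\to\infty}\min_j\|A_Lv_j-v_j\|^2\le4\tau\varepsilon$. As $\varepsilon$ was arbitrary, (b) follows. □
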